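# Hard Peak Age-of-Information Safety without Viability: Optimal Deadline Stretch with No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control loops closed over a shared wireless link need a bound on each sensor's Age of Information (AoI) that holds in every slot. For adversarial channels, Zhang and Mo obtain such a bound together with $O(\sqrt T)$ regret, provided their scheduler never reaches a state with no safe action. We show that no online scheduler can ensure this proviso, and we remove it. Our scheduler retains their guarantees. In addition, on every trace that a clairvoyant could schedule, it always keeps each age within a factor $\rho$ of its deadline. For $N$ sensors with polynomially related deadlines, $\rho=(1+o(1))\ln N/\ln\ln N$, which is optimal including the leading constant. The previously proposed fallback can be forced to a factor $\Omega(N)$. A second mode has the same asymptotic $\rho$ and $O(\sqrt T)$ regret against every fixed allocation that is safe on its own trajectory. If such an allocation exists, this mode exceeds $e/(e-1)+\varepsilon$ times the deadlines in a number of slots bounded independently of $T$. No deterministic no-regret scheduler improves on $e/(e-1)$.

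## I. Introduction

Factory controllers, vehicle platoons and protection relays act on the latest sample they hold. Their safety therefore depends on the age of that sample [2] in the worst slot. Suppose that an adversarial channel leaves enough capacity to meet every deadline. We ask what a scheduler that cannot see the future can guarantee in each slot while it learns to minimize a convex cost.

Earlier work answers parts of this question. Competitive analyses of AoI bound time averages [3], [4], and constrained online convex optimization (OCO) bounds accumulated violation [7], [8]. The closest result is Theorem 1 of Zhang and Mo [1]. They project a gradient iterate onto the set $\mathcal K_t$ of actions that meet all deadlines in the current slot. This gives zero misses and $O(\sqrt T)$ regret against $\bigcap_t\mathcal K_t$, under the *viability* hypothesis that every $\mathcal K_t$ is non-empty. However, $\mathcal K_t$ depends on the scheduler's own past actions. One empty set voids both guarantees, even if some fixed allocation would have been safe throughout.

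We introduce OCO-PAoI-Rescue, which needs only that the trace be schedulable offline. When the projected proposal is unsafe, it minimizes an exponential barrier of the post-service ages. The barrier vanishes on safe states, so it does not disturb learning while viability holds. Table I compares the guarantees in terms of the *stretch*, the largest ratio of an age to its deadline.

**Table I.** Guarantees for polynomially related deadlines.

| Method | Stretch on all schedulable traces | Comparators with $O(\sqrt T)$ regret |
|---|---|---|
| Shield and fallback of [1] | $\Omega(N)$ (Proposition 1) | $\bigcap_t\mathcal K_t$ |
| This paper, strict mode | $(1+o(1))\frac{\ln N}{\ln\ln N}$, and $1$ under viability | $\bigcap_t\mathcal K_t$ |
| This paper, tolerant mode | $(1+o(1))\frac{\ln N}{\ln\ln N}$ | all allocations safe on their own trajectory |
| Any online scheduler | at least $(1-o(1))\frac{\ln N}{\ln\ln N}$ | n/a |

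We make three contributions.

- **Safety without viability.** Theorem 1 contains the safety and regret guarantees of [1, Theorem 1] and adds a per-slot bound on every schedulable trace. Theorem 2 matches this bound, and Theorem 3 shows that widely spread deadlines are harder.
- **A benchmark set independent of the learner.** The tolerant mode has the regret bound of [1], up to an additive term independent of $T$, against a set determined by the trace alone. Theorem 4 shows that its tolerance $e/(e-1)$ is sharp.
- **Packet-level execution.** Theorem 5 bounds the actual ages when one transmitter is scheduled per slot.

## II. Related Work

### A. AoI Scheduling over Adversarial Channels

Without current channel information, Bhattacharjee and Sinha [3] prove competitive bounds $O(N)$ and $\Omega(N/\ln N)$ for the time-averaged maximum age. With this information, Mandal, Bhattacharjee and Sinha [4] bound the ratio for total age with two or three users. Wang et al. [5] study AoI regret on drifting channels. These objectives do not impose individual per-slot deadlines. Our model, the one-slot shield and the anchored gradient step come from [1].

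### B. Constrained Online Convex Optimization

The gradient analysis is Zinkevich's [6]. Sinha and Vaze [7] obtain $O(\sqrt T)$ regret with $\tilde O(\sqrt T)$ cumulative violation. Abdullah et al. [8] obtain sublinear regret and violation for convex constraints with finite memory, and Liakopoulos et al. [9] consider comparators that are feasible over windows. Our constraints have unbounded memory and are not convex in a fixed allocation.

We borrow three devices. Replaying a fixed action over a window is standard in OCO with memory [10]. Projection onto nested constraint sets appears in [11]. Replacing $1-q$ by $e^{-q}$ to gain convexity, at the price of a factor $1-1/e$, is the idea behind Poisson rounding [12].

### C. Online Scheduling with Worst-Case Objectives

Exponential potentials [13] and lower bounds that repeatedly shrink a set of candidates [14] are classical in load balancing. Potentials that involve both the online and the offline state are also standard [15]. Bamboo garden trimming [16] minimizes a weighted peak age when service is always available. Heterogeneous deadlines are known to make online job scheduling hard [17]. In our setting the adversary controls the service opportunities, and service reduces age multiplicatively.

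## III. Problem Setup

Let $N\ge2$, and let $\Delta_N$ be the probability simplex, with vertices $e_j$ and diameter $R=\sqrt2$. Unmarked norms are Euclidean, $\Pi$ denotes Euclidean projection, and vector inequalities hold in each coordinate.

### A. System Model and Task Definition

In slot $t$ the controller sees the age vector $A_t$ and a refresh matrix $C_t\in[0,1]^{N\times N}$. It chooses resource shares $x_t\in\Delta_N$, and the ages become $A_{t+1}=a_{t+1}(x_t)$, where
$$a_{t+1}^i(x)=1+\bigl(1-(C_tx)_i\bigr)A_t^i .\tag{1}$$
Sensor $i$ has deadline $D_i$, and $\Gamma=D_{\max}/D_{\min}$ is the deadline spread. The stretch of a run is $\max_{t\le T+1,\,i}A_t^i/D_i$. As in [1], put
$$\mathcal K_t=\{x\in\Delta_N:a_{t+1}(x)\le D\},\qquad \mathcal K_{1:T}=\bigcap_{t\le T}\mathcal K_t,$$
$$\operatorname{Reg}_T(u)=\sum_{t\le T}\bigl(f_t(x_t)-f_t(u)\bigr).$$

A schedule $u_1,\dots,u_T\in\Delta_N$ has its own ages
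$$B_1=A_1,\qquad B_{t+1}^i=1+\bigl(1-(C_tu_t)_i\bigr)B_t^i .$$
It is *feasible* if $B_t\le D$ for all $t\le T+1$. An allocation $u$ is *self-safe* if the constant schedule $u_t=u$ is feasible. We write $\mathcal S_T$ for the set of self-safe allocations.

### B. Assumptions

**Assumption 1 (Causal information).** The matrix $C_t$ is revealed before $x_t$ is chosen, and $\mathbf 1\le A_1\le D$.

**Assumption 2 (Convex losses).** Each $f_t$ is convex on $\Delta_N$. After acting, the controller receives $s_t\in\partial f_t(x_t)$ with $\|s_t\|\le G$.

**Assumption 3 (Schedulability).** Some feasible schedule exists. It may depend on the whole trace and is unknown to the controller.

The first two assumptions are those of [1]. The third replaces viability. Viability implies it, because the run of [1] is then itself a feasible schedule. It is also necessary for any schedule to avoid misses.

## IV. The OCO-PAoI-Rescue Algorithm

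The algorithm projects a proposal $z_t$ to a candidate $y_t$ and tests the candidate. If the test fails, a share $\beta$ of the slot goes to a rescue action.

### A. Modes and Parameters

In *strict mode*, $\beta=\kappa=1$. In *tolerant mode*, choose $\beta\in(0,1/2]$ and set
$$\theta=1-e^{\beta-1},\qquad \kappa=(1+\beta)^2/\theta .$$
Then $\kappa<6$, and $\kappa\to e/(e-1)$ as $\beta\to0$.

Fix $\lambda>0$ and a partition of the sensors into non-empty groups $I_1,\dots,I_m$. Define
$$\Lambda=\max_g\Bigl(|I_g|\max_{i,j\in I_g}\frac{D_i}{D_j}\Bigr),\qquad
\alpha=\frac{m\,e^{\lambda+1}}{\beta\lambda},\qquad
\rho=\alpha+2+\frac{1+\ln\Lambda}{\lambda}.\tag{2}$$
Note that $\alpha\ge e^2>\kappa$. The barrier of sensor $i$ is the convex non-decreasing function
$$F_i(a)=D_i\bigl[e^{\lambda(a/D_i-\alpha)}-1\bigr]_+ .\tag{3}$$
The rescue action of group $g$ is
$$v_{t,g}\in\arg\min_{v\in\Delta_N}\ \sum_{i\in I_g}F_i\Bigl(\bigl(1-\tfrac\beta m(C_tv)_i\bigr)A_t^i\Bigr).\tag{4}$$

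Tolerant mode also uses
$$H=\Bigl\lceil\frac{\rho D_{\max}}\beta\Bigr\rceil,\qquad
\omega=\frac{\ln(1+\beta)}{2\sqrt N H^2},\qquad
\bar\eta=\frac{\omega^2}{2GRH},$$
and the *replay age*
$$\hat a_t^i(z)=\sum_{k=0}^{H-1}\exp\Bigl(-(1-\beta)\sum_{\tau=t-k+1}^{t}(C_\tau z)_i\Bigr)\qquad(t\ge H).\tag{5}$$
For $t<H$ we put $\hat a_t=0$. The replay age is convex in $z$.

**Algorithm 1 (OCO-PAoI-Rescue).** Choose $z_1\in\Delta_N$ and set $\mathcal M=\Delta_N$. In each slot $t$:

1. Let $\mathcal V_t=\mathcal K_t$ in strict mode, and $\mathcal V_t=\{z\in\mathcal M:\hat a_t(z)\le D/\theta\}$ in tolerant mode.
2. Let $y_t=\Pi_{\mathcal V_t}(z_t)$, or $y_t=z_t$ if $\mathcal V_t=\varnothing$.
3. In tolerant mode, if $\|y_t-z_t\|>\omega$, call $t$ a *jump* and set $\mathcal M\leftarrow\mathcal V_t$.
4. If $a_{t+1}(y_t)\le\kappa D$, execute $x_t=y_t$. Otherwise call $t$ a *rescue slot* and execute $x_t=(1-\beta)y_t+\frac\beta m\sum_g v_{t,g}$.
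5. Receive $s_t$ and set $z_{t+1}=\Pi_{\Delta_N}(y_t-\eta_ts_t)$.

### B. Implementation Considerations

Each slot requires at most $m+2$ convex programs in $N$ variables, which we take to be solved exactly. The algorithm is deterministic, so its guarantees also hold when matrices and losses are chosen adaptively. Until some $\mathcal K_t$ is empty, strict mode takes exactly the actions of the scheduler in [1].

## V. Main Results

We first bound the barrier (V-A and V-B), then control how often rescue occurs (V-C), and then prove the main theorem (V-D). Lower bounds (V-E), packet-level execution (V-F) and the fallback of [1] (V-G) follow.

### A. Barrier Drift against an Offline Schedule

Fix a feasible schedule $(u_t)$ with ages $B_t$. We weight each barrier by a factor that falls as the offline age rises. Waiting then contracts the weighted barrier, up to an additive term. The weight rises only when the offline schedule serves the sensor, and in that slot the controller has the same opportunity.

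**Lemma 1 (Drift).** Let $F_i$ be given by (3) for any $\alpha\ge1$, and let $\mu>\lambda$. For a set $I$ of sensors put
$$\bar D=\max_{i\in I}D_i,\qquad h_i(b)=e^{\mu(1-b/D_i)},\qquad \Phi_t=\sum_{i\in I}F_i(A_t^i)h_i(B_t^i).$$
Let $q=C_tu_t$, and let the numbers $p_i$ satisfy $A_{t+1}^i-1\le p_i\le A_t^i$. Then
$$\Phi_{t+1}\le e^{-(\mu-\lambda)/\bar D}\bigl(\Phi_t+W_t+|I|\lambda e^\mu\bigr),\tag{6}$$
where
$$W_t=(e^\mu-1)\sum_{i\in I}q_iF_i(p_i)-\sum_{i\in I}\bigl(F_i(A_t^i)-F_i(p_i)\bigr).$$
If $W_t\le0$ in every slot, then for all $t$
$$\Phi_t\le |I|\,\bar D\,\lambda e^\mu/(\mu-\lambda).\tag{7}$$

*Proof.* Fix a sensor and drop its index. Since $F(a)+D=D\max\{1,e^{\lambda(a/D-\alpha)}\}$,
$$F(A_{t+1})\le F(p+1)\le e^{\lambda/D}\bigl(F(p)+D\bigr)-D\le e^{\lambda/D}\bigl(F(p)+\lambda\bigr).$$
Also $h(B_{t+1})=e^{-\mu/D}h((1-q)B_t)$, and $1\le h\le e^\mu$ on $[0,D]$. Hence
$$F(A_{t+1})h(B_{t+1})\le e^{-(\mu-\lambda)/\bar D}\bigl(F(p)\,h((1-q)B_t)+\lambda e^\mu\bigr).$$
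Convexity of $h$ gives
$$h((1-q)B_t)\le(1-q)h(B_t)+qe^\mu\le h(B_t)+q(e^\mu-1).$$
Because $h(B_t)\ge1$ and $F(p)\le F(A_t)$,
$$F(p)h(B_t)\le F(A_t)h(B_t)-\bigl(F(A_t)-F(p)\bigr).$$
Combining these bounds and summing over $I$ proves (6).

We have $\Phi_1=0$, since $A_1\le D$. If every $W_t\le0$, induction on (6) gives $\Phi_t\le |I|\lambda e^\mu/(e^{(\mu-\lambda)/\bar D}-1)$, which implies (7). ∎

### B. Safety Invariant

**Lemma 2 (Per-slot bound).** Under Assumptions 1 and 3, both modes satisfy $A_t\le\rho D$ for all $t\le T+1$.

*Proof.* Apply Lemma 1 to a group $I=I_g$ with $\mu=\lambda+1$. We check that $W_t\le0$.

If $t$ is not a rescue slot, take $p_i=A_{t+1}^i-1$. Then $p_i\le\kappa D_i\le\alpha D_i$, so $F_i(p_i)=0$ and $W_t\le0$.

In a rescue slot, write $v=v_{t,g}$ and take $p_i=(1-\frac\beta m(C_tv)_i)A_t^i$. This choice is admissible because $x_t\ge\frac\beta m v$. The objective in (4) is a sum of finite convex functions of affine maps. Its first-order optimality condition therefore supplies subgradients $\psi_i\in\partial F_i(p_i)$ with
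$$\sum_{i\in I}\psi_iA_t^i(C_tv)_i\ge\sum_{i\in I}\psi_iA_t^iq_i .$$

We claim that $\psi_iA_t^i\ge\lambda\alpha F_i(p_i)$. If $p_i\le\alpha D_i$, the right side is zero and $\psi_i\ge0$. Otherwise $\psi_i\ge\lambda F_i(p_i)/D_i$ and $A_t^i\ge p_i>\alpha D_i$, which proves the claim. The subgradient inequality now gives
$$\sum_{i\in I}\bigl(F_i(A_t^i)-F_i(p_i)\bigr)\ge\frac\beta m\sum_{i\in I}\psi_iA_t^i(C_tv)_i
\ge\frac{\beta\lambda\alpha}m\sum_{i\in I}q_iF_i(p_i).$$
By (2), $\beta\lambda\alpha/m=e^\mu$. Thus $W_t\le0$.

Finally, $F_i(A_t^i)\le\Phi_t$, so (7) yields
$$e^{\lambda(A_t^i/D_i-\alpha)}\le1+\Lambda\lambda e^{\lambda+1}\le\Lambda e^{2\lambda+1}.$$
Taking logarithms gives $A_t^i/D_i\le\rho$. ∎

### C. Reduction of Self-Safety to Convex Constraints

The next two lemmas concern tolerant mode.

**Lemma 3 (No comparator is discarded).** $\mathcal S_T\subseteq\mathcal V_t$ for all $t\le T$.

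*Proof.* Fix $u\in\mathcal S_T$ and a sensor $i$. Let $B_t\le D_i$ be its age under $u$, and let $q_t=(C_tu)_i$. Define
$$b_1=B_1,\qquad b_{t+1}=1+(1-\theta q_t)b_t .$$
By convexity, $e^{-(1-\beta)q}\le1-\theta q$ for $q\in[0,1]$. Unrolling the recursion therefore gives $\hat a_t^i(u)\le b_{t+1}$.

Let $c=(1/\theta-1)D_i$. If $b_t\le B_t+c$, then
$$b_{t+1}\le1+(1-\theta q_t)(B_t+c)=B_{t+1}+c+q_t(1-\theta)(B_t-D_i)\le B_{t+1}+c .$$
By induction, $b_t\le D_i+c=D_i/\theta$ for all $t$. So $u$ satisfies every replay constraint, including those stored in $\mathcal M$. ∎

**Lemma 4 (Rescue requires a recent jump).** Suppose $\mathcal S_T\ne\varnothing$ and $\eta_t\le\bar\eta$ for all $t$. Let $J$ be the number of jumps and $E$ the number of rescue slots. Then
$$E\le H(J+1),\qquad J\le(1+4/\omega)^N .$$

*Proof.* By Lemma 3, $y_t\in\mathcal V_t$ in every slot. Projection is non-expansive, so
$$\|z_{t+1}-y_t\|\le\bar\eta G\le\omega/2.\tag{8}$$

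Let $t\ge H$, and suppose the window $\{t-H+1,\dots,t\}$ contains no jump. Consecutive candidates in the window differ by at most $2\omega$. Hence each $\tau$ in it satisfies
$$\|y_\tau-y_t\|_1\le\nu:=2\sqrt NH\omega,\qquad\text{where } e^{H\nu}=1+\beta .$$
Fix $i$. Put $r_\tau=(C_\tau x_\tau)_i$ for $\tau<t$, and $r_t=(C_ty_t)_i$. Since $x_\tau\ge(1-\beta)y_\tau$ even in rescue slots,
$$r_\tau\ge(1-\beta)(C_\tau y_t)_i-\nu$$
throughout the window.

Let $\pi_k=\prod_{\tau=t-k+1}^t(1-r_\tau)$. Unrolling (1) gives
$$a_{t+1}^i(y_t)=\sum_{k<H}\pi_k+A_{t-H+1}^i\,\pi_H .$$
The $\pi_k$ are non-increasing, so $H\pi_H\le\sum_{k<H}\pi_k$. Lemma 2 gives $A_{t-H+1}^i\le\rho D_i\le\beta H$. Using $1-r\le e^{-r}$, we obtain
$$a_{t+1}^i(y_t)\le(1+\beta)\sum_{k<H}\pi_k\le(1+\beta)e^{H\nu}\,\hat a_t^i(y_t)\le\kappa D_i .$$
Thus $t$ is not a rescue slot. Each jump lies in at most $H$ windows, so $E\le H(J+1)$.

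Now let $t<t'$ be jumps. Step 3 ensures that $y_{t'-1}\in\mathcal V_t$, while $z_t$ is at distance more than $\omega$ from $\mathcal V_t$. By (8), $\|z_t-z_{t'}\|>\omega/2$. The balls of radius $\omega/4$ around the proposals at jumps are therefore disjoint. They lie in the ball of radius $1+\omega/4$ about the origin, and comparing volumes bounds $J$. ∎

### D. One-Step Inequality and the Main Theorem

**Lemma 5 (One step).** In either mode, every $u\in\mathcal V_t$ satisfies
$$\|z_{t+1}-u\|^2\le\|z_t-u\|^2-\|y_t-z_t\|^2-2\eta_t\langle s_t,y_t-u\rangle+\eta_t^2\|s_t\|^2 .\tag{9}$$

*Proof.* Expand the right side of $\|z_{t+1}-u\|^2\le\|y_t-\eta_ts_t-u\|^2$. Then apply the projection inequality $\|y_t-u\|^2\le\|z_t-u\|^2-\|y_t-z_t\|^2$ for the closed convex set $\mathcal V_t$. ∎

**Theorem 1 (Safety and regret without viability).** Let Assumptions 1–3 hold, let $\eta_1\ge\dots\ge\eta_T>0$, and put
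$$\mathcal R_T=\frac{R^2}{2\eta_T}+\frac12\sum_{t\le T}\eta_t\|s_t\|^2 .$$

**(a)** In both modes, $A_t^i\le\rho D_i$ for every $i$ and every $t\le T+1$.

**(b)** In strict mode, $A_{t+1}\le D$ whenever $\mathcal K_t\ne\varnothing$, and $\operatorname{Reg}_T(u)\le\mathcal R_T$ for every $u\in\mathcal K_{1:T}$.

**(c)** In tolerant mode, suppose $\eta_1\le\bar\eta$ and $\mathcal S_T\neq\varnothing$. Then
$$\operatorname{Reg}_T(u)\le\mathcal R_T+GRH\qquad\text{for every }u\in\mathcal S_T .$$
Moreover, the number of slots in which $A_{t+1}\le\kappa D$ fails is at most
$$H+H\min\Bigl\{(1+4/\omega)^N,\ \omega^{-2}\Bigl(R^2+3RG\sum_{t\le T}\eta_t\Bigr)\Bigr\}.$$

*Proof.* Part (a) is Lemma 2.

Let $u$ belong to every $\mathcal V_t$, and let $E$ count the rescue slots. Convexity gives
$$f_t(x_t)-f_t(u)\le\langle s_t,y_t-u\rangle+G\|x_t-y_t\|.$$
The last term is at most $GR$, and it vanishes outside rescue slots. With $d_t=\|z_t-u\|^2\le R^2$, summation by parts gives $\sum_t(d_t-d_{t+1})/(2\eta_t)\le R^2/(2\eta_T)$. Hence (9) implies
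$$\operatorname{Reg}_T(u)\le\mathcal R_T-\sum_{t\le T}\frac{\|y_t-z_t\|^2}{2\eta_t}+GRE.\tag{10}$$

In strict mode, if $\mathcal K_t\neq\varnothing$, then $y_t\in\mathcal K_t$ passes the test and is executed. If $u\in\mathcal K_{1:T}$, this happens in every slot, so $E=0$ in (10). This proves (b).

In tolerant mode, (10) applies to every $u\in\mathcal S_T$ by Lemma 3. Each jump contributes at least $\omega^2/(2\bar\eta)=GRH$ to the subtracted sum. By Lemma 4,
$$\operatorname{Reg}_T(u)\le\mathcal R_T-GRHJ+GRH(J+1)=\mathcal R_T+GRH .$$
Summing (9) and using $\eta_tG\le R$ gives $J\omega^2\le R^2+3RG\sum_t\eta_t$. The bound $A_{t+1}\le\kappa D$ can fail only in rescue slots, so Lemma 4 completes (c). ∎

Under viability, part (b) gives the zero-violation and regret statements of [1, Theorem 1], including the bound $RG\sqrt T$ for $\eta_t=R/(G\sqrt T)$. In part (c), the step size $\min\{R/(G\sqrt T),\bar\eta\}$ gives
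$$\operatorname{Reg}_T(u)\le RG\sqrt T+O(GNH^5/\beta^2).$$
The additive term is large, but it does not depend on $T$.

**Corollary 1 (Size of the stretch).** For fixed $\beta$, the parameters can be chosen so that:

1. $\rho\le(1+o(1))\ln N/\ln\ln N$ if $\Gamma\le N^{O(1)}$;
2. $\rho=O\bigl(\min\{N,\ \ln N+\sqrt{\ln\Gamma}\}\bigr)$ for arbitrary deadlines.

*Proof.* Split $[D_{\min},D_{\max}]$ into $m$ intervals of ratio $\Gamma^{1/m}$ and group the sensors accordingly. Discarding empty groups only helps, so
$$\rho\le2+\frac1\lambda\Bigl(\frac{me^{\lambda+1}}\beta+1+\ln N+\frac{\ln\Gamma}m\Bigr).$$
For the first claim, take $m=\lceil\ln\ln N\rceil$ and $e^\lambda=\ln N/(\ln\ln N)^2$. The bracket is $(1+o(1))\ln N$, and $\lambda=(1-o(1))\ln\ln N$. For the second, take $\lambda=1$ and either $m=1+\lfloor\sqrt{\ln\Gamma}\rfloor$ or the partition into singletons, for which $\Lambda=1$. ∎

**Corollary 2 (Zero misses from a condition on the trace).** Suppose the trace is schedulable for the deadlines $D/\rho$. Then Algorithm 1, run with those deadlines, never misses a deadline in $D$.

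*Proof.* Scaling all deadlines leaves $\rho$ unchanged. Apply Theorem 1(a). ∎

### E. Matching Lower Bounds

We use *elimination traces*. Fix an integer $P\ge1$, deadlines $D_i=P+1$, and initial ages at most $P$. Each sensor is live or dead, and dead sensors have all-ones rows. Time is divided into rounds of $P$ slots. The adversary chooses the live rows in the first slot of a round, and after that slot it declares some sensors dead. Live rows are zero in the remaining slots.

Suppose that in the first slot of every round, transmitter $j$ fully refreshes all sensors that stay live. Then $e_j$ is self-safe. Indeed, under $e_j$ a live sensor begins each round with age at most $P$, and a dying sensor reaches age at most $P+1$ before it is refreshed.

**Theorem 2 (Optimality of the stretch).** Let $k\ge2$ and $n\ge1$ be integers with $k^n\le N$. For every randomized online scheduler there is a fixed trace, with $D_i=P+1$ and a self-safe vertex, on which the expected stretch is at least
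$$\frac P{P+1}\sum_{r=0}^n(1-1/k)^r .$$
For suitable $P,k,n$, this is at least $(1-o(1))\ln N/\ln\ln N$.

*Proof.* Start with $k^n$ live sensors of age $P$. In each of $n$ rounds, split the live set into $k$ equal blocks. For live $i$, set $C_{t,ij}=1$ if $j$ is in the block of $i$, and $C_{t,ij}=0$ otherwise. Keep one uniformly random block alive. If $j$ is the last survivor, then $e_j$ is self-safe.

Let $a_r$ be the common age of the live sensors after round $r$. The shares of the blocks sum to at most one, and the surviving block is chosen independently of the current action and the past. Therefore
$$\mathbb E a_r\ge(1-1/k)\,\mathbb Ea_{r-1}+P,\qquad a_0=P.$$
This gives the bound on average over traces, and hence for some fixed trace.

The sum is at least $(n+1)(1-n/k)$. For the last claim, take $P=N$, $k=\lceil\ln N\rceil$ and $n=\lfloor\ln N/\ln k\rfloor$. ∎

Already for $N=2$ and $P\ge3$, misses are unavoidable although a self-safe allocation exists. So no scheduler that obeys the shield can ensure viability. The theorem also shows that the margin in Corollary 2 is asymptotically the smallest possible for polynomially related deadlines.

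**Theorem 3 (The deadline spread matters).** Let $S\ge1$ be an integer and $N=56S+1$. There are deadlines with $\ln\Gamma=\Theta(N^2\ln N)$ for which every deterministic scheduler has stretch greater than $S$ on some schedulable trace.

*Proof.* Set $n=7S$, $\sigma=1/(4n)$, $K=1+4/\sigma$ and $A_1=\mathbf 1$. Starting from $L_0=1$, define
$$P_\ell=K^nL_{\ell-1},\qquad L_\ell=nP_\ell+1,\qquad D_\ell=3P_\ell\qquad(1\le\ell\le N).$$
Since $K^n\le D_{\ell+1}/D_\ell\le2nK^n$, the spread is as claimed.

*Construction.* An *$\ell$-block* is a sequence of at most $L_\ell$ slots. Before each action it specifies rows $1,\dots,\ell$ and a weight $\gamma_t^\ell\in[0,1]$. When it ends, it marks some of its slots as *free*. For a completed block put
$$U=\sum_{t\text{ free}}\gamma_t^\ell,\qquad X=\sum_t\gamma_t^\ell\sum_{j>\ell}x_{t,j}.$$
We maintain the invariant
$$K^{-n}\le U\le1,\qquad X\le(1-\ell\sigma/2)\,U.\tag{11}$$

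A $0$-block is one free slot of weight one, and it satisfies (11). For $\ell\ge1$, an $\ell$-block opens with a slot of weight zero in which rows $1,\dots,\ell$ are all ones. It then runs rounds $r=1,\dots,n$ as follows.

- Run $(\ell-1)$-blocks until their values of $U$ first sum to some $U_r\in[1,2)$. At most $K^n$ blocks are needed. In their slots, row $\ell$ is $\gamma_t^{\ell-1}e_\ell^\top$, and $\gamma_t^\ell=\frac12K^{r-n}\gamma_t^{\ell-1}$.
- Pad the round to length $P_\ell$ with slots of weight zero. In these slots rows $1,\dots,\ell-1$ are all ones and row $\ell$ is zero.
- Let $Y_r$ be the sum of $(C_tx_t)_\ell$ over the round. If $Y_r<\sigma U_r$, call the round *starved* and continue. Otherwise end the block. Its free slots are the free slots of the sub-blocks in this last round.

If some block has $n$ starved rounds, the whole trace stops. The adversary attempts to play one $N$-block.

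*The invariant.* Suppose an $\ell$-block ends in round $r$. Then $U=\frac12K^{r-n}U_r\in[K^{-n},1]$. Put $v=1-(\ell-1)\sigma/2\le1$. Applying (11) to the sub-blocks and using $Y_r\ge\sigma U_r$,
$$X\le\tfrac12K^{r-n}\Bigl((v-\sigma)U_r+\sum_{r'<r}2K^{r'-r}\Bigr)\le\Bigl(v-\sigma+\frac2{K-1}\Bigr)U=(v-\sigma/2)\,U .$$

*The scheduler fails.* Since $N\sigma/2>1$, a completed $N$-block would have $X<0$, which is impossible. So some $\ell$-block has $n$ starved rounds. Over these $nP_\ell$ slots, sensor $\ell$ receives total refresh less than $2\sigma n=1/2$. Every product of factors $1-(C_tx_t)_\ell$ over these slots therefore exceeds $1/2$. Unrolling (1), the final age is at least $nP_\ell/2>SD_\ell$.

*The trace is schedulable.* In each slot, play $e_\ell$ for the least $\ell$ such that the slot lies in a completed starved round of level $\ell$. Play arbitrarily if there is none.

A free slot of an $(\ell-1)$-block lies in no starved round of level below $\ell$. Thus sensor $\ell$ receives total refresh at least $U_r\ge1$ in each of its starved rounds. Across such a round its age changes from $b$ to at most $b/e+P_\ell$. Each block's first round starts at age $1$, and every later round follows a starved one. The age is therefore at most $2P_\ell$ at the start of each round, and at most $3P_\ell$ through its end. Outside rounds of level $\ell$, row $\ell$ is all ones. ∎

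On these instances the stretch is $\Omega(N)=\Omega(\sqrt{\ln\Gamma/\ln\ln\Gamma})$. For deterministic schedulers, the term $N$ in Corollary 1 is therefore tight, and the term $\sqrt{\ln\Gamma}$ is tight up to a factor $O(\sqrt{\ln\ln\Gamma})$.

The next result shows that the tolerance in Theorem 1(c) is sharp, and explains why there are two modes.

**Theorem 4 (The threshold $e/(e-1)$).** For every $\kappa'<e/(e-1)$ there are $N$, deadlines, a trace and $c>0$ with the following property. For every deterministic scheduler there are linear losses with $G=1$ such that, for all large $T$, at least one of the following holds:

1. $\operatorname{Reg}_T(u)\ge cT$ for some $u\in\mathcal S_T$;
2. $A_t^1>\kappa'D_1$ in at least $cT$ slots.

The first alternative holds if the scheduler plays in $\mathcal K_t$ whenever $\mathcal K_t\neq\varnothing$.

*Proof.* We may assume $\kappa'\ge3/2$. Since $(1-1/N)^N\to1/e$, we can choose integers $N\ge6$, $n$ and $P>N$, and a number $\varepsilon\in(0,1/6)$, such that
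$$(P-N)\sum_{r=0}^{n-1}(1-1/N-\varepsilon)^{Nr}>\kappa'P.\tag{12}$$
Let $D_i=P$ and $A_1=\mathbf 1$, and let rows $2,\dots,N$ always be all ones. Divide time into periods of $P$ slots. Row $1$ is $e_j^\top$ in the $j$-th slot of a period for $j\le N$, and zero otherwise. Every vertex is self-safe.

Let $f_t(x)=\langle s_t,x\rangle$, where $s_t$ is the unit vector in the direction of $x_t-\mathbf 1/N$, or zero if this difference vanishes. Averaging over the vertices gives
$$\max_j\operatorname{Reg}_T(e_j)\ge\sum_{t\le T}\|x_t-\mathbf 1/N\| .$$
Call a slot *costly* if its summand exceeds $\varepsilon$, and group the periods into epochs of $n$ periods. A period without a costly slot changes the age of sensor $1$ from $a$ to at least $(1-1/N-\varepsilon)^Na+P-N$. By (12), each epoch either contains a costly slot or ends with age above $\kappa'P$. This proves the dichotomy with $c=\varepsilon/(3nP)$.

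Suppose an epoch ends with age above $3P/2$. In the next slot, $e_1\in\mathcal K_t$, and every $x\in\mathcal K_t$ has $x_1>1/3>1/N+\varepsilon$. That slot is costly for a scheduler that obeys the shield. Each costly slot accounts for at most two epochs, which proves the last claim. ∎

### F. Packet-Level Safety

Now one transmitter $j_t$ is scheduled in each slot. Given the past, sensor $i$ is refreshed with probability $C_{t,ij_t}$, with arbitrary dependence across sensors. Its actual age $A_t^i$ resets to $1$ on a refresh and otherwise grows by $1$.

**Theorem 5 (Single-packet execution).** Let the trace be fixed in advance and satisfy Assumptions 1 and 3 in the fluid model. Fix $\delta\in(0,1)$, and use (3) with $\alpha=1$ and $\lambda=(1-\delta)\ln2$. Schedule
$$j_t\in\arg\max_j\sum_iC_{t,ij}F_i(A_t^i).$$
Then, for all $t$ and $i$,
$$\mathbb E\,2^{(1-\delta)(A_t^i/D_i-1)}\le2N\Gamma/\delta .\tag{13}$$
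For zero-one matrices, a suitable $\delta$ gives stretch at most $(1+o(1))\log_2(N\Gamma)$ with certainty. For equal deadlines, no deterministic single-packet scheduler has a smaller leading constant.

*Proof.* Inequality (6) uses no property of $A_t$ beyond the stated condition on $p_i$. Apply it to all sensors, with $\mu=\ln2$ and $p_i=A_{t+1}^i-1\in\{0,A_t^i\}$. Since $F_i(0)=0$,
$$\mathbb E[W_t\mid\text{past}]\le\sum_i(C_tu_t)_iF_i(A_t^i)-\sum_iC_{t,ij_t}F_i(A_t^i)\le0 .$$
Taking expectations in (6), the induction for (7) gives $\mathbb E\Phi_t\le2(1-\delta)ND_{\max}/\delta$. The left side of (13) is at most $1+\mathbb E\Phi_t/D_i$, which proves (13).

For zero-one matrices the process is deterministic. Take logarithms in (13) with $\delta=1/\log_2(2N\Gamma)$.

For the lower bound, use the construction of Theorem 2 with $k=2$, $n=\lfloor\log_2N\rfloor$ and $P=N$, always keeping an unserved block alive. The last survivor reaches age $(n+1)P$. ∎

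By Markov's inequality, (13) gives an exponential tail for the actual age in each slot, uniformly in $t$.

### G. Why the Min-Max Fallback Cannot Replace the Barrier

When $\mathcal K_t=\varnothing$, Zhang and Mo suggest minimizing $\max_i[a_{t+1}^i(x)-D_i]_+$, without claiming a guarantee.

**Proposition 1.** Let $N$ be even and $P\ge4$. Every deterministic scheduler that uses this fallback has stretch at least $\frac P{P+1}\cdot\frac N2$ on some trace with equal deadlines and a self-safe vertex.

*Proof.* Use an elimination trace with all sensors initially live and distinct initial ages in $[P-1,P]$. Play one two-block round as in Theorem 2, and keep a block whose share is at most $1/2$. Its $N/2$ sensors now have distinct ages, each at least $P+(P-1)/2>P+1$. Let $j$ be the youngest.

While two or more sensors are live, let $i$ be the oldest. Set $C_{t,ii}=c$ and $C_{t,i'j}=1$ for all live $i'\ne i$, and set the other entries of live rows to zero. Choose $c>0$ so small that $i$ remains overdue and strictly oldest under every action. Then $\mathcal K_t=\varnothing$, and the fallback must play $e_i$. Declare $i$ dead.

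Sensor $j$ receives no service in these $N/2-1$ rounds, so its age reaches at least $PN/2$. Yet transmitter $j$ refreshes all survivors in every round, so $e_j$ is self-safe. ∎

## VI. Conclusion

Offline schedulability is enough for a per-slot AoI guarantee on adversarial channels. For polynomially related deadlines, the optimal stretch is $(1+o(1))\ln N/\ln\ln N$. It can be attained either while keeping the guarantees of [1] or while learning against all self-safe allocations.

The results are theoretical, and their lower-order terms are not tuned for small networks. As in [1], regret evaluates the comparator on the realized losses, so it is not policy regret when the losses depend on the ages. The exact stretch for superpolynomial deadline spread remains open, as does a regret guarantee to accompany Theorem 5.
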